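# An Iterated-Logarithm Limit on Detecting New Gaussian Classes with an Unknown Base Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative Mahalanobis distance score and its Dirichlet process mixture generalizations compare the training classes with a background model fitted to those same classes. We determine how far any such method can be improved in the worst case. We consider $K$ equally likely Gaussian classes in $\mathbb R^D$ with known means and a known common covariance. These means and that of the new class are independent draws from an unknown base measure, under which two draws are at Mahalanobis distance at least $\Delta$ except with probability $K^{-3}$. Suppose that $C\sqrt{\log K}\le\Delta\le\log D$ and $K\ge C(\log^*D)^2$, where $\log^*$ is the iterated logarithm and $C$ is a large constant. Then the Bayesian score with the true base measure has total error at most $3/K$, whereas the minimax AUROC without it is $\frac12+\Theta(1/\log^*D)$. A constant gap appears once $D$ is a large multiple of $\Delta^4$. With $K'\le K^2$ auxiliary classes, the minimax total error is $K/(K+K')$ up to $O(1/\log^*D)$.

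## 1 Introduction

An out-of-distribution (OOD) detector must decide whether a point belongs to a training class or to a class it has never seen. A Dirichlet process mixture model (DPMM) makes this a well-posed test. All classes, old and new, are drawn from one *base measure*, and the optimal score is a likelihood ratio against the background density that this measure induces.

Linderman et al. (2026) showed that the relative Mahalanobis distance score (RMDS; Ren et al., 2021) approximates this ratio, in a suitable regime, when the base measure is a Gaussian fitted to the training data. They then improved on RMDS on some benchmarks by fitting richer base measures. This raises the question of where such improvements end. The training classes are a sample from the base measure, so with enough classes and a flexible enough model, one might hope to match the *oracle* score that uses the true base measure.

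We show that no method does so uniformly, even when every class is Gaussian with a known common covariance, the training means are known exactly, and the classes are well separated. There are base measures for which the oracle is nearly perfect, yet a point from a new class looks like a point from a uniformly chosen training class. As the dimension grows, the worst-case performance of every detector tends to chance.

We also show that this collapse is extremely slow. For separation between $C\sqrt{\log K}$ and $\log D$, and $K\ge C(\log^*D)^2$ classes, the best guaranteed advantage over chance has order exactly $1/\log^*D$. In this range, forcing every detector below advantage $\epsilon$ takes a dimension that is a tower of exponentials of height $\Theta(1/\epsilon)$.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 states the main theorem. Section 5 constructs the hard base measures, including a simple one that gives a constant gap in dimension $O(\log^2K)$, and quantifies the value of auxiliary classes. The longer proofs are in the appendices.

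## 2 Related Work

Mahalanobis scores for OOD detection were proposed by Lee et al. (2018), given a background model by Ren et al. (2021), and related to DPMMs by Linderman et al. (2026). Xie et al. (2025) give valid conformal tests for a new label under exchangeability. We study the power that can be guaranteed.

The impossibility results of Zhang et al. (2021), Fang et al. (2022) and Garov and Chaudhuri (2025) choose the outlier distribution separately from the inlier distribution. That freedom is absent in a DPMM, where the new class is exchangeable with the training classes. High-dimensional lower bounds such as that of Rohban et al. (2013) rest on the difficulty of estimating class parameters, which are known here. The closest result in spirit is that of Haghifam et al. (2025), who show that membership inference against a noisy mean can need many reference samples to match an attacker who knows the population. We know of no earlier minimax rate for our problem.

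Our construction uses random increasing sequences whose subsequences reveal almost nothing about their ranks, an approximate form of the predictive rule of Hill (1968). Jakobsen (2015) and Gravin et al. (2022) constructed such sequences and proved that they need a tower-sized range. We derive the version we need by a Ramsey argument in the style of Moran et al. (1985). Jakobsen's lower bound concerns a fixed length $n$ and sufficiently small error. We need errors of order $1/n$, which Lemma B.4 handles. That lemma uses the first-differing-bit recursion of Cole and Vishkin (1986) and of private threshold learning (Bun et al., 2015; Kaplan et al., 2020). Our counting arguments are instances of mass transport (Aldous and Lyons, 2007).

## 3 Background

Throughout, $c$ and $C$ denote positive absolute constants, $\mathrm{TV}$ is total variation distance, and $\log^*D$ is the number of applications of $\log_2$ needed to bring $D$ to at most $1$.

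### 3.1 Gaussian DPMMs with a general base measure

We whiten the common covariance, so that Mahalanobis distance is Euclidean distance. Let $K\ge2$, and let $\mu_0,\mu_1,\dots,\mu_K$ be independent draws from a base measure $H$ on $\mathbb R^D$. Independently, let $z\sim\mathcal N(0,I_D)$ and let $J$ be uniform on $[K]$. An *inlier* is $\mu_J+z$ and an *outlier* is $\mu_0+z$.

With equal class sizes and known training means, the DPMM score of Linderman et al. is
$$\widetilde C_H(x)=\log\sum_{k=1}^K\frac{\mathcal N(x\mid\mu_k,I_D)}{p_H(x)},\qquad p_H(x)=\int\mathcal N(x\mid\mu,I_D)\,H(\mathrm d\mu).$$

### 3.2 Detectors and separated base measures

A *detector* is a measurable function $\phi(\mu_{1:K},x)\in[0,1]$, the probability of accepting $x$ as an inlier. Its *advantage* is
$$\mathrm{Adv}(\phi,H)=\mathbb E\,\phi(\mu_{1:K},\mu_J+z)-\mathbb E\,\phi(\mu_{1:K},\mu_0+z).$$
Its *total error*, the sum of its two error probabilities, is $1-\mathrm{Adv}(\phi,H)$. Training samples can be simulated from the means, so this definition covers RMDS and every fitted DPMM.

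Let $\mathcal H$ be the set of base measures with $\Pr(\|\mu_0-\mu_1\|<\Delta)\le K^{-3}$. The minimax advantage is
$$\mathcal A=\mathcal A(K,D,\Delta)=\sup_\phi\inf_{H\in\mathcal H}\mathrm{Adv}(\phi,H).$$

This quantity also controls the area under the ROC curve (AUROC), averaged over the training means. Given a score, pass it through its inlier distribution function, counting ties as one half. This requires only $\mu_{1:K}$ and gives a detector with advantage $\mathrm{AUROC}-\frac12$. Conversely, the randomized decision of a detector is a score with AUROC $\frac12+\frac12\mathrm{Adv}$. The minimax AUROC therefore lies between $\frac12+\frac12\mathcal A$ and $\frac12+\mathcal A$.

## 4 Theory: The Cost of an Unknown Base Measure

We first check that separation makes the problem easy for the oracle.

**Proposition 4.1.** *If $\Delta^2\ge24\log K$ and $H\in\mathcal H$, the test that accepts when $\widetilde C_H(x)\ge\log K$ has advantage at least $1-3/K$.*

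*Proof.* Draw $K'$ fresh means from $H$, and accept $x$ if some training mean is strictly closer to it than all the fresh means. For an outlier, the $K+K'$ distances are exchangeable, so it is accepted with probability at most $K/(K+K')$. For an inlier, a given fresh mean is at least as close as its own mean with probability at most $K^{-3}+e^{-\Delta^2/8}\le2K^{-3}$. This rule has advantage at least
$$\frac{K'}{K+K'}-\frac{2K'}{K^3}.\tag{1}$$
Take $K'=K^2$. By the Neyman–Pearson lemma, applied conditionally on $\mu_{1:K}$, the stated test is at least as good. ∎

Our main result gives the corresponding guarantee when $H$ is unknown.

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that the following hold for $D\ge C$ and $K\ge2$.*

*(a) If $\sqrt{24\log K}\le\Delta\le\log D$, then $\mathcal A\le C/\log^*D+C/K$.*

*(b) If $\Delta\ge C\sqrt{\log K}$, then $\mathcal A\ge c/\log^*D-C/\sqrt K$.*

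*In particular, $\mathcal A=\Theta(1/\log^*D)$ when both conditions hold and $K$ is at least a sufficiently large constant times $(\log^*D)^2$.*

*Proof outline.* Part (a) is deduced in Section 5.2, and part (b) is proved in Appendix B.

For (a), we place class means along Brownian paths at very rapidly increasing times. A new mean then differs from the preceding training mean by a vector almost orthogonal to everything observed. We randomize the times so that each training mean is almost equally likely to be this predecessor.

For (b), we show that every hard instance has a similar shape. Suppose that no detector has advantage above $\eta$. Then deleting a random mean and moving to its nearest neighbor nearly preserves the law of the configuration. This forces the nearest-neighbor graph to consist mostly of paths of length $\Omega(1/\eta)$, along which distances shrink rapidly. The ranks of these distances must be hidden from the detector, which is possible only for paths of length $O(\log^*D)$.

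The upper bound does not improve as $K$ grows within the stated range, which includes $K$ far larger than $D$. Thus neither more training classes nor a richer family of priors removes the gap to the oracle.

## 5 Hierarchical Base Measures That Hide New Classes

Both of our constructions are mixtures of Gaussians with a common covariance $tI_D/D$, where $t\ge\Delta^2$. For any such mixture, Anderson's inequality and a Chernoff bound give
$$\Pr(\|\mu_0-\mu_1\|<\Delta)\le\Pr(\chi^2_D<D/2)\le e^{-D/11}.$$
The mixture therefore lies in $\mathcal H$ when $D\ge33\log K$. We also use the bound
$$\mathrm{KL}\big(\mathcal N(\mu+a,(1+v)I_D)\,\big\|\,\mathcal N(\mu,I_D)\big)\le\tfrac12\|a\|^2+\tfrac14Dv^2\qquad(v\ge0).\tag{2}$$

### 5.1 Two-Level Model

**Proposition 5.1.** *If $D\ge33\log K$, then $\mathcal A\le1-e^{-1}+\Delta^2/\sqrt D$.*

*Proof.* Let $H=\frac1K\sum_{g=1}^K\mathcal N(a_g,\Delta^2I_D/D)$, with independent centers $a_g\sim\mathcal N(0,bI_D)$. Reveal to the detector which component produced each training class.

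If class $k$ is alone in its component, then an inlier and an outlier each come from that component with probability $1/K$. For such an outlier, given the training means, $\mu_0-\mu_k$ has law $\mathcal N(a,vI_D)$ with $v\le2\Delta^2/D$, and $\mathbb E\|a\|^2\to0$ as $b\to\infty$. By (2) and Pinsker's inequality, the two test points are on average within total variation $\Delta^2/\sqrt D$ for large $b$. The expected fraction of classes that are alone is $(1-1/K)^{K-1}\ge e^{-1}$. ∎

For $\Delta^2=24\log K$ and $D\ge C\log^2K$, every detector therefore has worst-case total error above $1/3$, while the oracle's is at most $3/K$.

### 5.2 Brownian Model

The two-level model hides new classes only behind isolated training classes. To hide them behind almost every training class, we use many scales.

Set $t_0=(\log D)^2$ and $t_{j+1}=t_j^3$. Let $L$ be the largest index with $t_L\le D^{1/4}$, so that $L\asymp\log\log D$. For a small constant $c$, put
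$$n=\min\{K,\lfloor c\log^*D\rfloor\},\qquad G=\lceil K/n\rceil,\qquad N=20n,\qquad M=N^3.$$
For each *group* $g\in[G]$, draw independently:

- a log weight $\theta_g$ with density $f(\theta)=(1-|\theta|)_+$;
- an $M$-element set of *levels* $W_g\subseteq[L]$, with the law in Lemma A.1;
- a Brownian motion $B_g$ with $B_g(t)\sim\mathcal N(0,tI_D/D)$.

With $w_g=e^{\theta_g}/\sum_{g'}e^{\theta_{g'}}$, define
$$H=\sum_{g=1}^G\frac{w_g}{M}\sum_{j\in W_g}\mathcal N\big(B_g(t_j),\,t_0I_D/D\big).\tag{3}$$

**Proposition 5.2.** *For $D\ge C$ and every $K\ge2$, the laws of $(\mu_{1:K},\mu_J+z)$ and $(\mu_{1:K},\mu_0+z)$, averaged over the random base measure (3), are within total variation $C/\log^*D+C/K$.*

The proof is in Appendix A. Under the conditions of Theorem 4.2(a), we have $t_0\ge\Delta^2$ and $D\ge33\log K$, so every realization of (3) lies in $\mathcal H$. A detector's worst-case advantage is at most its average advantage, and Theorem 4.2(a) follows.

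### 5.3 Auxiliary Classes

Suppose that the detector also receives $K'$ independent means from $H$, which serve only as background data. Write $\mathcal A_{K'}$ for the resulting minimax advantage.

**Corollary 5.3.** *Under the conditions of Theorem 4.2(a), for $0\le K'\le K^2$,*
$$\frac{K'}{K+K'}-\frac2K\ \le\ \mathcal A_{K'}\ \le\ \frac{K'}{K+K'}+\frac C{\log^*D}+\frac CK.$$

*Proof.* The lower bound is (1). For the upper bound, apply Proposition 5.2 with $K+K'$ classes. The outlier is then close in law to a point from a uniformly chosen class among all $K+K'$. That law is within $K'/(K+K')$ of the inlier law. ∎

As $K,D\to\infty$ in this range, the nearest-mean rule is asymptotically minimax, and vanishing error requires $K'/K\to\infty$.

## 6 Discussion

A DPMM score has two ingredients: the class densities and the base measure. We made the first exact and measured the cost of having to learn the second.

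**Limitations and Future Work.** These are worst-case results, and we do not claim that image embeddings resemble (3). Theorem 4.2 gives an order of growth, and its constants are far too large for it to be informative at practical dimensions. Proposition 5.1 is the statement for moderate dimensions. The detector in Theorem 4.2(b) comes from a minimax argument, and we do not give an efficient one. We also leave open the rate when $K$ is below $(\log^*D)^2$ or $\Delta$ exceeds $\log D$.

**Conclusion.** Exchangeable, well-separated Gaussian classes suffice for the oracle DPMM score, but they do not suffice for any score learned from the training classes. A guarantee close to the oracle's needs further assumptions on the base measure, or many more background classes than training classes.

## Appendix A: Proof of Proposition 5.2

### A.1 Levels that hide their ranks

We use a consequence of the Ramsey bound of Erdős and Rado (1952). If $\log^*L\ge C(N+\log^*(qM'))$, then every $q$-coloring of the $N$-subsets of $[L]$ has an $M'$-element set whose $N$-subsets all have the same color.

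For an $M$-set $W$ of integers and $I\subseteq[M]$, let $W_I$ consist of the elements whose ranks lie in $I$.

**Lemma A.1.** *Let $N=20n$ and $M=N^3$. If $\log^*L\ge Cn$, there is a random $M$-subset $W$ of $[L]$ with $\mathrm{TV}(W_I,W_{I'})\le1/n$ whenever $|I|=|I'|\le N$.*

*Proof.* Consider a game in which one player chooses $W$. For each of the at most $4^M$ pairs $(I,I')$, the other player chooses a $[0,1]$-valued function $\psi_{II'}$ on $|I|$-subsets of $[L]$. The second player receives $\sum_{I,I'}[\psi_{II'}(W_I)-\psi_{II'}(W_{I'})]$.

Fix the functions. Color each $N$-set by the values of every $\psi_{II'}$ on its $|I|$ smallest elements, rounded down to multiples of $1/(n4^M)$. There are at most $(n4^M+1)^{4^M}$ colors, so a monochromatic set of size $M+N$ exists. Let $W$ be its $M$ smallest elements. Every subset of $W$ of size at most $N$ is an initial segment of an $N$-subset of the monochromatic set, so the payoff is at most $1/n$.

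By the minimax theorem, some random $W$ has expected payoff at most $1/n$ against all functions. For this $W$, the total variation distances sum to at most $1/n$. ∎

### A.2 The preceding class is nearly uniform

Write each mean as $\mu_k=B_{g_k}(t_{j_k})+\xi_k$ with $\xi_k\sim\mathcal N(0,t_0I_D/D)$. Let $\mathbf a=(g_k,j_k)_{k=1}^K$. Let $\kappa$ be the training class in group $g_0$ with the largest level below $j_0$. Set $\kappa=0$ if there is none, or if two classes in that group, counting the new one, share a level. We claim that
$$\mathrm{TV}\big((\mathbf a,\kappa),(\mathbf a,J)\big)\le C/n.\tag{4}$$

*The group.* Let $\mathbf g=g_{1:K}$, and let $N_g$ count the training classes in group $g$. The derivative of $\log\prod_{g'}w_{g'}^{N_{g'}}$ in $\theta_g$ is $N_g-Kw_g$. Integration by parts gives
$$N_g-K\,\mathbb E[w_g\mid\mathbf g]=-\mathbb E[f'(\theta_g)/f(\theta_g)\mid\mathbf g].$$
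The right side has mean absolute value at most $\int|f'|=2$. Given $\mathbf g$, the group $g_0$ has probabilities $\mathbb E[w_g\mid\mathbf g]$, and $g_J$ has probabilities $N_g/K$. Hence $(\mathbf g,g_0)$ and $(\mathbf g,g_J)$ are within $G/K\le2/n$.

*The class within the group.* Condition on $\mathbf g$ and on the selected group $g$, and suppose that $1\le s=N_g<N$. The levels in other groups are independent of those in $g$ and have the same law in both experiments.

The ranks in $W_g$ of the $s$ training levels and the new level are independent and uniform on $[M]$. They are distinct except with probability $N^2/M=1/N$, and their relative order is then uniform. Given distinct ranks, Lemma A.1 puts the set of training levels within $1/n$ of a law that does not depend on the ranks. The new class is lowest with probability $1/(s+1)$, and otherwise its predecessor is uniform. The two conditional laws in (4) are therefore within $2/N+2/n+1/(s+1)$.

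We average this bound with $s=N_{g_J}$. First, $\mathbb E[1/(s+1)]\le G/K\le2/n$. Second, given the weights and $g_J$, the variable $s-1$ is binomial with mean at most $e^2K/G<8n$. Chebyshev's inequality gives $\Pr(s\ge N)\le C/n$. This proves (4).

### A.3 The new class looks like the preceding class

Condition on all groups and levels, and suppose that $\kappa=k\ne0$. Write $B=B_{g_0}$, $i=j_k$ and $j=j_0$. Then
$$\mu_0-\mu_k=[B(t_j)-B(t_i)]-\xi_k+\xi_0.$$
All variables are jointly Gaussian with independent, identically distributed coordinates. Given $\mu_{1:K}$, this difference has law $\mathcal N(a,vI_D)$ with $v\le3t_L/D\le3D^{-3/4}$.

We bound the contribution of each term to $a$. Conditioning on more variables can only increase the mean square of a conditional expectation.

- Given also $\xi_{1:K}$, the path $B$ is known at the training levels. If $j'>j$ is the next such level, the Brownian bridge formula shows that the conditional mean of $B(t_j)-B(t_i)$ has mean square $(t_j-t_i)^2/(t_{j'}-t_i)\le2t_j^2/t_{j+1}\le2/t_0$. If there is no such level, the conditional mean is zero.
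- Given the other training means and their $\xi$'s, the vector $B(t_i)$ has covariance $s'I_D/D$ with $s'\ge t_1/2$, because the times $0,t_1,t_2,\dots$ are at least $t_1$ apart. After $\mu_k$ is also observed, the conditional mean of $\xi_k$ has mean square $t_0^2/(t_0+s')\le2/t_0$.
- The term $\xi_0$ has conditional mean zero.

Thus $\mathbb E\|a\|^2\le8/t_0$. By (2) and Pinsker's inequality, replacing $\mu_0+z$ with $\mu_\kappa+z$ changes the joint law with $\mu_{1:K}$ by at most $C/\log D$.

Finally, the conditional law of $\mu_{1:K}$ given all groups and levels depends only on $\mathbf a$. By (4), discarding the case $\kappa=0$ and replacing $\kappa$ with $J$ costs at most $C/n$. ∎

## Appendix B: Proof of Theorem 4.2(b)

Order all unordered pairs of points by distance, breaking ties lexicographically. In a finite set $T$, the *list* of $y\in T$ is the resulting ordering $y=y_0,y_1,y_2,\dots$ of $T$ by distance from $y$.

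A *state* is a pair $X=(T,u)$ with a *root* $u\in T$. Define
$$\sigma(T,u)=(T\setminus\{u\},\,u_1).$$
Given $\tau>0$, call $u$ *hidden* in $T$ if $\|u-u_1\|\le2\tau\sqrt D$ and
$$|\langle u-u_1,y-y'\rangle|\le\tau\|y-y'\|\qquad\text{for all }y,y'\in T\setminus\{u\}.$$

Fix an integer $m\ge3$ with $120/\log(m/2)+7/(m-1)\le1/2$, and put $h=2m$. Constants in $O(\cdot)$ depend only on $m$, and so are absolute.

**Proposition B.1.** *Let $X=(T,u)$ be a random state in $\mathbb R^D$, $D\ge2$, with $u$ uniform given $T$. Assume that $|T|\ge3h$ and that all distances in $T$ exceed $2h\tau$. If $\Pr(u\text{ is not hidden})\le\eta$ and $\mathrm{TV}(\sigma X,X)\le\eta$, then $\eta\ge c/\log^*D$.*

Section B.1 deduces Theorem 4.2(b) from this proposition, and Sections B.2–B.5 prove the proposition.

### B.1 From point sets to detectors

We may assume that $K$ is large, since $\mathcal A\ge0$. Put $\tau=\sqrt{24\log K}$, and take $C$ large enough that $\Delta-1>2h\tau$.

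Round all means to a grid of mesh $1/(K\sqrt D)$. Rounding the mean of the test point changes its law by at most $1/K$. Except with probability $1/K$, the rounded means form a set $T$ of $K+1$ points at distances exceeding $2h\tau$. Given $T$, the new mean $u$ is uniform by exchangeability. The detector sees $S=T\setminus\{u\}$.

Say that $x$ *fits* $k\in S$ if $\|x-k\|\le\tau\sqrt D$ and $|\langle x-k,y-y'\rangle|\le\frac\tau2\|y-y'\|$ for all $y,y'\in S$. If $x$ fits both $k$ and $k'$, then $\|k-k'\|\le\tau$, so $k=k'$. Given a function $\psi$ from states to $[0,1]$, accept $x$ with probability $\psi(S,k)$ if it fits $k$, and reject it if it fits no point.

By Gaussian tail bounds, $z$ satisfies the inequalities required of $x-k$ except with probability $1/K$. On this event an inlier fits its own mean. If the outlier $u+z$ fits $k$, then $u-k$ satisfies the two inequalities in the definition of hidden. In that case, for $y\in S\setminus\{k\}$,
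$$\|u-y\|^2-\|u-k\|^2\ge\|y-k\|\,(\|y-k\|-2\tau)>0.\tag{5}$$
So $k=u_1$ and $u$ is hidden. Given $T$, the advantage is therefore at least $a_T(\psi)-2/K$, where
$$a_T(\psi)=\mathbb E\,\psi(S,k)-\mathbb E\big[\psi(S,u_1)\mathbf 1\{u\text{ hidden}\}\big]$$
and $k$ is uniform in $S$.

It suffices to show that every finitely supported random $T$ has
$$\epsilon:=\max_\psi\mathbb E\,a_T(\psi)\ge c/\log^*D-3/\sqrt K.\tag{6}$$
Indeed, the minimax theorem then gives one $\psi$ achieving this bound on all sets in any finite family. Each $a_T$ is continuous on the compact product space of all $\psi$, so one $\psi$ achieves it for every $T$.

To prove (6), let $P_n$ be the law of a uniform $n$-subset of $T$ with a uniform root. Taking $\psi=1$ shows that the root under $P_{K+1}$ is hidden except with probability $\epsilon$. Taking general $\psi$ shows that $\mathrm{TV}(\sigma P_{K+1},P_K)\le\epsilon$.

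Now delete $K-n$ random non-root points. With probability $n/K$, independently of the state, $u_1$ survives. In that case the deletion commutes with $\sigma$, and a hidden root stays hidden. Hence $\epsilon+(K-n)/K$ bounds both $\mathrm{TV}(\sigma P_{n+1},P_n)$ and the probability that the root under $P_{n+1}$ is not hidden.

Let $X\sim P_{n+1}$ with $n$ uniform among the $\lceil\sqrt K\rceil$ largest integers at most $K$. Proposition B.1 applies with $\eta=\epsilon+3/\sqrt K$, and (6) follows. ∎

### B.2 Consistency of neighbor lists

Assume from now on the hypotheses of Proposition B.1. They imply $\mathrm{TV}(\sigma^tX,X)\le t\eta$.

Let $U_k(y)$ be the set of points that precede $k$ in the list of $y$. Call $y$ *regular* if
$$y'\in U_k(y)\ \text{ and }\ |U_k(y)|\le h\quad\Longrightarrow\quad U_k(y')\subseteq U_k(y).$$
Equivalently, for each $i<h$, the list of $y_i$ in $T\setminus\{y_0,\dots,y_{i-1}\}$ begins with $y_i,\dots,y_h$. In particular, $\sigma^t(T,y)$ then has root $y_t$ for $t\le h$.

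Let $w_t$ be the root of $\sigma^tX$. Except with probability $O(\eta)$, each of $w_0,\dots,w_{h-1}$ is hidden in its own state. Summing the defining inequalities gives, for $i<j\le h$,
$$|\langle w_i-w_j,y-y'\rangle|\le h\tau\|y-y'\|\qquad\text{for }y,y'\in T\setminus\{w_0,\dots,w_{j-1}\}.$$
As in (5), $w_j$ is then the nearest point of that set to $w_i$. So the root is regular except with probability $O(\eta)$.

Let $\Gamma(y)$ be the union of the first $h+1$ entries of the lists of $y_0,\dots,y_h$. Deleting points outside $\Gamma(y)$ changes neither $\Gamma(y)$ nor the regularity of $y$. Call $(T,v)$ *clean* if none of $v_0,\dots,v_h$ lies in $\Gamma(y)$ for an irregular $y$. These points are then themselves regular.

Since $|\Gamma(y)|\le(h+1)^2$, the root lies in $\Gamma(y)$ for some irregular $y$ with probability $O(\eta)$. If $v$ is regular but $(T,v)$ is not clean, take the first $v_t$ lying in such a set. The state $\sigma^t(T,v)$ then has that rare property. Hence
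$$\Pr(X\text{ is not clean})=O(\eta).$$

A *tributary* of $k$ is a nonempty set $Q$ with $|Q|\le m$ such that $U_k(y)=Q$ for all $y\in Q$. Distinct tributaries of $k$ are disjoint.

**Lemma B.2.**

*(i) If $1\le|U_k(y)|\le m$ and all points of $U_k(y)$ are regular, then $U_k(y)$ contains a tributary of $k$.*

*(ii) Let $(T,v)$ be clean, $t\le m$, and $I=\{v_0,\dots,v_t\}$. The tributaries of the root of $\sigma^t(T,v)$ are exactly the tributaries in $T$ of points of $I$ that are disjoint from $I$.*

*Proof.* For (i), choose $y'\in U_k(y)$ with $U_k(y')$ as small as possible. By regularity, this set is a tributary contained in $U_k(y)$.

For (ii), take $y\notin I$, and let $a=y_s$ be the first point of $I$ in its list. Let $U'(y)$ be the set that precedes the root $v_t$ in the list of $y$ in the new state. Then $U'(y)\supseteq U_a(y)$.

If $s\le m$, then $y$ is regular, so its list continues as the list of $a$ with the earlier entries removed. Since $v$ is regular, $a$ lists only points of $I$ before $v_t$. As $s+t\le h$, it follows that $U'(y)=U_a(y)$.

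Thus $Q$ is a tributary of the new root exactly when $1\le|Q|\le m$, $Q\cap I=\emptyset$, and each $y\in Q$ lists $Q$ first and then a point of $I$. By regularity, that point is the same for all $y\in Q$. ∎

### B.3 The nearest-neighbor graph consists mostly of paths

Call $u$, or the state $(T,u)$, *mutual* if $u$ is the nearest neighbor of $u_1$. Equivalently, $\{u_1\}$ is a tributary of $u$.

**Lemma B.3.** *Except with probability $O(\eta)$, the root is not mutual and no other point has the same nearest neighbor as the root.*

*Proof.* Let $d(k)$ count the tributaries of $k$ that do not contain $k_1$, and write $d(X)$ for its value at the root. Put
$$p=\Pr(X\text{ mutual}),\qquad q=\Pr\big(d(\sigma X)>d(X)\big),\qquad b=\mathbb E(d(X)-1)_+.$$
We show that $p+q\le\frac12(p+q)+O(\eta)$.

*Step 1: one deletion.* Let $X=(T,u)$ be clean, with $k=u_1$ and $l=u_2$. By regularity, $k_1\in\{u,l\}$. Define three counts:

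- $\alpha$, the number of tributaries of $u$ avoiding $k$ and $l$;
- $\beta$, the number of tributaries of $k$ avoiding $u$ and $l$;
- $\gamma\in\{0,1\}$, the number of tributaries of $u$ containing $l$ but not $k$.

By Lemma B.2(ii),
$$d(X)=\alpha+\gamma,\qquad d(\sigma X)=\alpha+\beta.\tag{7}$$
If $\gamma=1$, then $l$ lists $u$ before $k$. The pairs $\{u,k\},\{u,l\},\{k,l\}$ are then in increasing order, so $X$ is mutual.

On mutual states, the swap $X\mapsto X^*=(T,k)$ preserves probability. When both states are clean, it fixes $l$ and exchanges $\alpha$ with $\beta$. At most one of the two states has $\gamma=1$.

*Step 2: ridges.* A *ridge* is a pair $(Q,l)$ in which $Q$ is a tributary of $l$ with $|Q|\ge2$ and $l_1\notin Q$. The shortest edge leaving $Q$ joins some $y\in Q$ to $l$. It belongs to the minimum spanning tree of $T$ and is the nearest-neighbor edge of neither endpoint. The oriented edge $(y,l)$ determines the ridge.

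The spanning tree has $|T|-1$ edges and contains all nearest-neighbor edges. The number of these is $|T|$ minus the number of mutual pairs. So there are at most as many ridges as mutual points.

Let $s(k)$ count the non-mutual points whose nearest neighbor is $k$. Then $d(k)$ is $s(k)$ plus the number of ridges at $k$. If $s(k)\ge2$, each clean one of these $s(k)$ points has $\gamma=0$ and $\beta\ge1$. Therefore
$$\mathbb E[s(u)\mathbf 1\{s(u)\ge2\}]\le q+O(\eta),\qquad b\le p+q+O(\eta).\tag{8}$$

*Step 3: reduction to two events.* The definition of $\alpha$ makes sense in every state. Define the sets of states
$$E_0=\{d(X)=0<d(\sigma X)\},\qquad E_1=\{X\text{ mutual},\ \sigma X\text{ not mutual},\ \alpha=0\},\qquad E_2=E_0\setminus E_1.$$

By (7), $d$ can fall at a clean state only by one, and only if $\gamma=1$ and $\beta=0$. If $X^*$ is also clean, then $d(X^*)=0$ and $d(\sigma X^*)=d(\sigma X)$. So either $X^*\in E_0$ or $d(X)>0=d(\sigma X)$. The latter event has probability at most $\Pr(E_0)+\eta$, because $\mathrm{TV}(\sigma X,X)\le\eta$.

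Thus $d$ falls with probability at most $2\Pr(E_0)+O(\eta)$. Comparing the means of $\min(d,m)$ at $X$ and $\sigma X$, and using $\Pr(d\ge m)\le b/(m-1)$, gives
$$q\le2\Pr(E_1)+2\Pr(E_2)+\frac b{m-1}+O(\eta).\tag{9}$$

Next, let $p_{ij}$ be the probability that the indicators of "$X$ is mutual" and "$\sigma X$ is mutual" equal $(i,j)$. If a clean $X$ has pattern $(1,1)$, then $l_1\in\{u,k\}$, and $(T,l)$ has pattern $(0,1)$. At most two roots give the same $l$, so $p_{11}\le2p_{01}+O(\eta)$. Also $p_{01}\le p_{10}+\eta$. Hence $p\le3p_{10}+O(\eta)$.

Suppose that $X$ and $X^*$ are clean and $X$ has pattern $(1,0)$. Then so does $X^*$. If neither lies in $E_1$, then $\alpha,\beta\ge1$, and by (7), $d$ rises at whichever state has $\gamma=0$. So $p_{10}\le2\Pr(E_1)+2q+O(\eta)$, and
$$p\le6\Pr(E_1)+6q+O(\eta).\tag{10}$$

For the next two steps, fix $T$, and consider clean states $(T,v)$ and times $0\le t\le m-2$. Write
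$$I=\{v_0,\dots,v_t\},\qquad k=v_{t+1},\qquad l=v_{t+2},\qquad I^+=I\cup\{k\}.$$
Lists and tributaries refer to $T$, and Lemma B.2(ii) translates conditions on later states.

*Step 4: few sets produce $E_1$.* Suppose that $\sigma^t(T,v)\in E_1$. This means that $k_1\in I$, that $l_1\notin I^+$, and that
$$\text{no tributary of a point of }I\text{ is disjoint from }I^+\cup\{l\}.\tag{11}$$
The set $I^+=U_l(v)$ contains a tributary $Q$ of $l$. By regularity, once the list of $v$ enters $Q$, it runs through $Q$ and then reaches $l$. So $Q$ is a final segment of $I^+$, ending at $k$. Since $k_1\ne l$, we have $|Q|\ge2$, and $(Q,l)$ is a ridge.

We claim that a given ridge arises from at most three sets $I^+$. A root in $Q$ gives $I^+=Q$. For a root $v\notin Q$, let $e(v)$ be the first point of $Q$ in its list, so that $e(v)\ne k(v)$. Let $w\notin Q$ be another root giving this ridge, possibly at another time.

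- If $w\in I^+(v)$, regularity of $v$ gives $e(w)=e(v)$ and $I^+(w)\subseteq I^+(v)$.
- Otherwise, let $a$ be the first point of $I^+(v)$ in the list of $w$. Then $U_a(w)$ contains a tributary of $a$ disjoint from $I^+(v)\cup\{l\}$. By (11), $a=k(v)$, so $e(w)=k(v)\ne e(v)$.

Thus $e$ takes at most two values. If $e(w)=e(v)$, the first case applies in both directions, and $I^+(w)=I^+(v)$. This proves the claim.

*Step 5: few sets produce $E_2$.* Suppose that $\sigma^t(T,v)\in E_2$. Since $d=0$ in that state,
$$\text{no tributary of a point of }I\text{ is disjoint from }I^+.\tag{12}$$
Since $d$ is positive in the next state, $k$ has a tributary disjoint from $I^+\cup\{l\}$. It counts toward $d(k)$, because $k_1\in I\cup\{l\}$.

There is a second such tributary. If $k_1=l$, take one inside $I=U_k(v)$. If $k_1\in I$, the state is mutual with $\alpha=0$ but is not in $E_1$, so $l_1\in I^+$. By (12), $l_1=k$, and we take $\{l\}$. In both cases $d(k)\ge2$.

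Suppose that two such roots $v,w$ have the same $k$ and that $I(v)$ meets $I(w)$. If $w\notin I(v)$, applying Lemma B.2(i) at the first point of $I(v)$ in the list of $w$ contradicts (12). So $w\in I(v)$, and regularity gives $I(w)\subseteq I(v)$. By symmetry the sets are equal.

The distinct sets $I$ for a given $k$ are therefore disjoint, and each contains a tributary of $k$. There are at most $d(k)+1\le3(d(k)-1)$ of them.

*Step 6: averaging over time.* Each set counted in Step 4 or Step 5 determines $t$ and contains the roots that produce it. So it accounts for at most $t+2$ roots, and
$$\sum_{t=0}^{m-2}\frac{\Pr(X\text{ clean},\ \sigma^tX\in E_1\cup E_2)}{t+2}\le3p+3b.$$
Each numerator is at least $\Pr(E_1)+\Pr(E_2)-O(\eta)$. With (8), this gives
$$\Pr(E_1)+\Pr(E_2)\le\frac{6(p+q)}{\log(m/2)}+O(\eta).$$
Combining this with (8)–(10),
$$p+q\le\Big(\frac{120}{\log(m/2)}+\frac7{m-1}\Big)(p+q)+O(\eta).$$
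By the choice of $m$, $p+q=O(\eta)$.

Finally, if a non-mutual root shares its nearest neighbor $k$ with another point, then either $s(k)\ge2$, or $s(k)=1$ and $k$ is mutual. These cases have total probability at most $q+p+O(\eta)$. ∎

### B.4 Locating a gap from the rest of a sequence

A *guess* for a sequence $(\lambda_i)$ is an index $r$ together with a function $F$ of the entries other than $\lambda_r$ and $\lambda_{r+1}$. It *succeeds* if $\lambda_r<F\le\lambda_{r+1}$.

**Lemma B.4.** *For $L\ge2$, there are an integer $n=O(\log^*L)$ and $2n+16$ guesses such that at least one succeeds on every integer sequence $0\le\lambda_{-n-1}<\dots<\lambda_{n+1}\le L$.*

*Proof.* For nonnegative integers, let $\delta(x,y)$ be the least $i\ge0$ with $\lfloor x/2^i\rfloor=\lfloor y/2^i\rfloor$. If $x\le y\le y'$, then $\delta(x,y')=\max\{\delta(x,y),\delta(y,y')\}$, and the two values in the maximum differ unless both are zero.

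Set $L_0=L$ and $L_{j+1}=2\lceil\log_2(L_j+1)\rceil$. Choose $n\ge1$ with $n=O(\log^*L)$ and $L_n\le8$. Let $f_0$ be the identity. For $j<n$, put $a_j=\lambda_{-(n+1-j)}$ and $b_j=\lambda_{n+1-j}$, and define, for integers $a_j\le x\le b_j$,
$$f_{j+1}(x)=\tfrac12L_{j+1}+\delta\big(f_j(a_j),f_j(x)\big)-\delta\big(f_j(x),f_j(b_j)\big).$$
By induction, $f_j$ is nondecreasing, takes integer values in $[0,L_j]$, and depends only on the entries $\lambda_i$ with $|i|\ge n+2-j$. Points with equal $f_j$ also have equal $f_{j+1}$.

We use three kinds of guesses, defined arbitrarily when their rule does not apply.

- *Central.* For $r\in\{-1,0\}$ and $1\le i\le8$, guess $\min\{x:f_n(x)\ge i\}$.
- *Right.* For $1\le r\le n$, take the largest $j\le n-r$ with $f_j(\lambda_{-1})<f_j(\lambda_0)$, and guess
$$F_j=\min\big\{x\ge\lambda_0:\ \delta(f_j(\lambda_0),f_j(x))>\delta(f_j(\lambda_{-1}),f_j(\lambda_0))\big\}.$$
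This uses neither $\lambda_r$ nor $\lambda_{r+1}$.
- *Left.* For the pair $(\lambda_{-r-1},\lambda_{-r})$, use the mirror image of the right rule. It uses $\lambda_1$ in place of $\lambda_{-1}$ and guesses one more than the largest qualifying $x\le\lambda_0$.

If $f_n(\lambda_{-1})<f_n(\lambda_1)$, a central guess succeeds. Otherwise, let $j<n$ be the last stage with $f_j(\lambda_{-1})<f_j(\lambda_1)$. The numbers
$$g_-=\delta(f_j(\lambda_{-1}),f_j(\lambda_0)),\qquad g_+=\delta(f_j(\lambda_0),f_j(\lambda_1))$$
differ. Suppose that $g_->g_+$; the other case is symmetric.

The function $f_{j+1}$ is constant on $[\lambda_{-1},\lambda_1]$. Its two signed $\delta$ terms are nondecreasing, so each is constant there. The properties of $\delta$ then give $\delta(f_j(\lambda_0),f_j(b_j))>g_-$. Hence $\lambda_1<F_j\le b_j$, and $\lambda_r<F_j\le\lambda_{r+1}$ for some $1\le r\le n-j$. The right guess at this $r$ selects exactly stage $j$ and succeeds. ∎

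### B.5 Proof of Proposition B.1

Write $\pi y=y_1$ and $\rho(y)=\|y-\pi y\|/(3\tau)$. Separation gives $\rho\ge4$, and hidden points have $\rho\le\sqrt D$.

Call $y$ *simple* if it is hidden, regular, not mutual, and the only point with nearest neighbor $\pi y$. By Lemma B.3, the root is simple except with probability $O(\eta)$. The map $\pi$ is injective on simple points, and its only cycles are mutual pairs. The simple points therefore form disjoint directed paths, each leading to a different non-simple point.

*Distances shrink along paths.* Suppose that $a$ and $y=\pi a$ are simple, and let $k=\pi y$. Since $a$ and $y$ are hidden and $\|y-k\|\le\|a-y\|$,
$$\|y-k\|^2=\langle y-k,a-k\rangle-\langle y-k,a-y\rangle\le\tau\|a-k\|+\tau\|y-k\|\le3\tau\|a-y\|.$$
Equivalently,
$$\rho(y)^2\le\rho(a).\tag{13}$$

*Labels.* For $\theta\in[0,1)$, give each point $y$ the label $\lfloor\theta+\log_2(\sqrt D/\rho(y))\rfloor$. Labels of simple points lie in $\{0,\dots,D\}$, and by (13) they increase strictly along each path.

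If $y=\pi a$ is deleted, regularity makes $\pi y$ the new nearest neighbor of $a$. By (13), this multiplies $\rho(a)$ by a factor between $1$ and $1+1/\rho(y)$. For uniform $\theta$, the label of $a$ changes with probability at most $2/\rho(y)$. By (13) again, these probabilities sum to at most $1$ along each path.

There are no more paths than non-simple points. We can therefore fix $\theta$ so that, except with probability $O(\eta)$, the root is simple, it has a simple predecessor under $\pi$, and its deletion changes no other label. In that case $\sigma$ just splices the root out of its labeled path.

*Approximate invariance.* For $i\in\mathbb Z$, let $\lambda_i$ be the label of $\pi^iu$. For negative $i$, follow unique predecessors, and use the value $-\infty$ once the predecessor is missing or not unique.

Since $\pi$ is injective on simple points, the law of $(\lambda_i)$ is invariant under the shift, up to $O(\eta)$ in total variation. Since $\mathrm{TV}(\sigma X,X)\le\eta$, it is also invariant up to $O(\eta)$ under deletion of $\lambda_0$. Conjugating by the shift gives the same for deletion of $\lambda_1$. Hence the laws of
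$$(\dots,\lambda_{-1},\lambda_1,\lambda_2,\dots)\qquad\text{and}\qquad(\dots,\lambda_{-1},\lambda_0,\lambda_2,\dots)$$
are within $O(\eta)$.

For any function $F$ of the entries other than $\lambda_0$ and $\lambda_1$, it follows that $\Pr(\lambda_1\ge F)-\Pr(\lambda_0\ge F)=O(\eta)$. Since $\lambda_0<\lambda_1$ except with probability $O(\eta)$,
$$\Pr(\lambda_0<F\le\lambda_1)=O(\eta).\tag{14}$$

*Counting successes.* Take $n$ from Lemma B.4 with $L=D$. By injectivity, the points $u,\pi u,\dots,\pi^{2n+2}u$ are all simple except with probability $O(n\eta)$. On this event, one of the $2n+16$ guesses succeeds on their labels.

Each map $u\mapsto\pi^iu$ with $0\le i\le2n+2$ is injective on this event. So (14) bounds by $O(\eta)$ the probability that the event holds and a given guess succeeds. Summing over the guesses gives $1\le O(n\eta)$, and hence $\eta\ge c/\log^*D$. ∎
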